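# Disentangling Continuous Latent Actions: Sparse Updates Meet Conserved Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent action models learn actions from unlabelled video. Reconstruction leaves them free to relabel actions differently in every state, and the known theorems that remove this freedom need a finite action set. We prove identifiability for continuous actions, with nonlinear dynamics, feedback policies, action-correlated noise and unknown action dimension. The identifying assumption is that actions are sometimes held from one frame to the next. The learner minimises the expected number of latent coordinates that change. We show that an action is identified exactly when holding it conserves no other quantity. For an open and dense set of dynamics with at least two inputs, this condition reduces to a graphical criterion, and recovery is stable under sampling error and observation noise. For a residual set of dynamics, the guarantee also covers a single input, and update patterns confined to small regions of the state space. Exact repetition can be replaced by a kink in the policy density.

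**Keywords:** latent action models, causal representation learning, local causal graphs, first integrals

## 1 Introduction

A latent action model encodes two consecutive frames into a code, then reconstructs the second frame from the first frame and the code (Schmidt and Jiang, 2024; Bruce et al., 2024). The code is useful for control if it has the same meaning in every state. Reconstruction cannot enforce this. The decoder sees the state, so it can undo any state-dependent relabelling (Jiang et al., 2026, Proposition A.1).

For finitely many actions, continuity resolves the ambiguity: a permutation that varies continuously over a connected state space is constant (Lachapelle, 2025; Schur, 2026). For continuous actions the relabellings are diffeomorphisms, and that argument fails. To our knowledge, it has remained open whether continuous actions can be identified without labels when the dynamics and the decoder are unrestricted and nonlinear.

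Our starting point is the work of Baumgartner et al. (2026) on system parameters that stay fixed along a trajectory. They propose that trajectories carry a representation from state to state, so that sparsity constraints from different *local* causal graphs act on one shared representation and can be intersected. We apply this idea to actions. A steering angle that is held for two frames is, for those two frames, a system parameter. However, the learner does not know when an action is held. Moreover, a held action keeps constant every conserved quantity of the resulting motion, and the code may absorb these quantities. We show that sparsity solves the first difficulty and that the second is the only obstruction.

We make three contributions.

- A necessary and sufficient condition for sparsity of updates to identify a continuous action (Theorem 1).
- A proof that, for generic dynamics, the condition is a graphical criterion (Theorem 2), with extensions to state-dependent update patterns (Theorem 3) and to actions that never repeat (Corollary 1).
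- An error bound for a Lipschitz training objective applied to finite or noisy data (Theorem 4).

## 2 Identifiability of Continuous Latent Actions

This section states the population results. Conventions are in Appendix A and proofs in Appendix B.

### 2.1 Problem Setting

Frames lie on a compact connected smooth $N$-dimensional manifold $X\subset\mathbb R^D$, possibly with boundary or corners. Unobserved inputs lie in $U=[0,1]^n$. Write $Z=X\times U$ and $z=(x,u)$. The learner sees the law of three consecutive frames,
$$x,\qquad x'=f(x,u),\qquad x''=f(x',u').$$

**Assumption 1 (Visible Inputs).** The map $f:Z\to\operatorname{int}X$ is smooth, and $f(x,\cdot)$ is an embedding for every $x$.

This is the smooth form of the injectivity assumption of Lachapelle (2025). Let $\mathcal F$ be the space of such maps, with the $C^\infty$ topology.

The *update set* is $S=\{j:u'_j\ne u_j\}$. It describes a local causal graph: inputs in $S$ receive a new value from the agent or the environment, and the others copy their past. Let $\mathcal S$ be the family of update sets of positive probability.

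**Assumption 2 (Intermittent Updates).** Given $z$ and $S$, the new values $u'_S$ have a Lebesgue density. Every input belongs to some set in $\mathcal S$, and at least one input is missing from some set in $\mathcal S$.

An input that is sometimes held is an *action*. An input that changes at every step is *noise*. No independence, stationarity or Markov property is assumed. The policy may use the whole history, and the noise may depend on the actions. We call $S\in\mathcal S$ *global* if, given $S$, the pair $(z,u'_S)$ has full support in $Z\times[0,1]^S$.

Fix $r\in\{1,2,\dots,\infty\}$ and any code dimension $m\ge n$. A *model* consists of a $C^r$ encoder $\hat e(x,x')\in\mathbb R^m$ and a $C^r$ decoder $\hat f$. The learning problem is
$$\min_{\hat e,\hat f}\ \mathbb E\,\big\|\hat e(x',x'')-\hat e(x,x')\big\|_0\quad\text{subject to}\quad \hat f\big(x,\hat e(x,x')\big)=x'\ \text{ a.s.}\tag{1}$$
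A model satisfying the constraint is *feasible*. Its *entanglement map* is $v(x,u)=\hat e(x,f(x,u))$.

A model *identifies* action $i$ if some coordinate of $v$ equals $h(u_i)$ on all of $Z$, with $h'$ nowhere zero. Such a coordinate is free of the state, the noise and the other actions. Labels collected in one state therefore calibrate it in every state. Action $i$ is *identifiable* if every minimiser of (1) identifies it.

### 2.2 Exact and Graphical Criteria

A function $\varphi:Z\to\mathbb R$ is *$i$-conserved* if $\varphi(x',u')=\varphi(x,u)$ almost surely on the event $i\notin S$. Functions of $u_i$ are always $i$-conserved.

**Theorem 1 (Exact Criterion).** *Suppose Assumptions 1 and 2 hold and every update set is global.*

1. *The minimum in (1) is $\mathbb E|S|$. For each minimiser there is an injection $\sigma:[n]\to[m]$ such that, almost surely, the code coordinates that change are exactly $\sigma(S)$.*
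2. *Action $i$ is identifiable if and only if every $i$-conserved $C^r$ function is a function of $u_i$ alone. In that case coordinate $\sigma(i)$ identifies it, and the $m-n$ coordinates outside $\sigma([n])$ are constant.*

Part 1 says that the learner recovers the number of inputs and the times at which each is held. In particular, it knows which code coordinates correspond to noise. The condition in part 2 involves both the policy and the dynamics. For typical dynamics, only the policy matters.

**Theorem 2 (Graphical Criterion).** *There is a set $\mathcal F^*\subset\mathcal F$, independent of the policy, with the following property. Under the hypotheses of Theorem 1, for $f\in\mathcal F^*$, action $i$ is identifiable if and only if*
$$\bigcap_{S\in\mathcal S:\ i\notin S}\big([n]\setminus S\big)=\{i\}.\tag{2}$$
*If $n\ge2$, the set $\mathcal F^*$ is open and dense, and any $r\ge1$ is allowed. If $n=1$, it is residual, and we require $r\ge N$. Condition (2) is necessary for every $f\in\mathcal F$.*

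Condition (2) asks that each other input is sometimes updated while $i$ is held. Those updates move the state while the code for action $i$ must stay fixed. Generically they move it richly enough to rule out all dependence on the state. One other input suffices, however large $N$ is, and that input may be noise.

### 2.3 Broader Guarantees with State-Dependent Update Sets

Some update patterns occur only in special situations. A driver might adjust the throttle alone on one stretch of road, and the steering alone on another. As in the local criterion of Baumgartner et al. (2026), constraints from different regions can be combined. Write $a$ for the action coordinates of $u$, and $d$ for their number.

**Theorem 3 (Local Update Sets).** *There is a residual set $\mathcal F^\circ\subset\mathcal F$, independent of the policy, with the following property. Let $f\in\mathcal F^\circ$ and $r\ge N$, let Assumption 2 hold, and suppose that*

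1. *each action is missing from at least one global update set;*
2. *given any $S\in\mathcal S$, the next action $a'$ has full support in $[0,1]^d$.*

*Then, in every minimiser of (1), exactly $n-d$ code coordinates change almost surely. The remaining coordinates form an immersion $w(a)$ of the action alone, and $w$ is injective if there is no noise. Action $i$ is identifiable if and only if (2) holds.*

The first hypothesis holds if the agent may keep all its actions unchanged anywhere, with noise of full support. The update sets that supply (2) may then occur in arbitrarily small, disjoint regions of $X$, with arbitrarily small jumps in the actions.

### 2.4 Broader Guarantees without Exact Repetition

Some temporal structure is necessary. The class of policies with smooth positive densities is closed under smooth state-dependent relabelling of $U$, and relabelling leaves the video unchanged once $f$ is adjusted to match. An atom at repetition is more than we need, however. Consider
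$$q(u'\mid z)=q_0(z,u')\prod_{i\in\mathcal K}\exp\big(-|u_i'-u_i|/\tau_i\big),\tag{3}$$
where $q_0$ is smooth and positive but otherwise arbitrary. No input ever repeats under (3).

Take $m=n$ and $r=\infty$. Call a feasible model *peaked* on $\mathcal K\subset[n]$ if, for almost every $z$, the conditional density of the next code $c'$ is non-smooth exactly on the hyperplanes $\{c'_k=v_k(z)\}$, $k\in\mathcal K$. This property depends only on the model and the law of the video. Under (3), the true code $v=u$ is peaked on $\mathcal K$.

**Corollary 1 (Kinks Suffice).** *Let $f\in\mathcal F$, let $z$ have a positive density, and let the true code be peaked on a set containing $i$. The following are equivalent, and both hold for every $f\in\mathcal F^*$.*

1. *Every peaked model identifies $u_i$.*
2. *Every smooth $\varphi$ satisfying $\varphi(f(x,u),u')=\varphi(x,u)$ whenever $u_i'=u_i$ is a function of $u_i$ alone.*

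## 3 Learning Actions from Imperfect Data

Problem (1) counts exact equalities, which noise destroys. We therefore replace the count by $\rho_\eta(t)=\min(1,|t|/\eta)$. For a law $Q$ on triples of frames, define
$$\mathcal L_{Q,\eta}=\mathbb E_Q\Big[\eta^{-1}\big|x'-\hat f(x,\hat e(x,x'))\big|+\sum_{k=1}^m\rho_\eta\big(\hat e_k(x',x'')-\hat e_k(x,x')\big)\Big].\tag{4}$$

Fix an integer $r\ge2$. Let $\mathcal M$ be the class of models whose derivatives of orders $0$ to $r$ are bounded by a constant $\Lambda$. Take $\Lambda$ large enough that $\mathcal M$ contains a feasible model with $v=(u,0)$. Let $P$ be the ideal law of the frames.

The next theorem assumes that $f$ is *$i$-correctable* (Definition 2): with action $i$ held, the other inputs can shrink every infinitesimal disturbance. When $n\ge2$ and (2) holds, every $f$ in the open dense set $\mathcal F^*$ has this property.

**Theorem 4 (Stable Recovery).** *Suppose Assumptions 1 and 2 hold and $f$ is $i$-correctable. Suppose that, given each $S\in\mathcal S$, the pair $(z,u'_S)$ has a density bounded above and below by positive constants. Then there are $C,c,\gamma_0>0$, depending only on the data-generating process and $\mathcal M$, such that the following holds.*

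*Let $Q$ be within Wasserstein-1 distance $\delta>0$ of $P$. Let a model minimise $\mathcal L_{Q,\sqrt\delta}$ over $\mathcal M$ to within $\varepsilon$. If $\gamma=\varepsilon+\sqrt\delta\le\gamma_0$, then some coordinate $v_k$ satisfies, everywhere on $Z$,*
$$|\partial_{u_i}v_k|\ge c,\qquad |\partial_xv_k|+\sum_{j\ne i}|\partial_{u_j}v_k|\le C\,\gamma^{(r-1)/(r+N+2n)}.$$

The law $Q$ can be empirical, can include observation noise, and can come from an agent whose held actions drift slightly. The bound controls the derivatives of the code uniformly, and its exponent tends to one as $r$ grows.

## 4 Examples

**World frame or body frame.** Let $X$ be the sphere of unit quaternions. Regard $u\in[-\frac12,\frac12]^3$ as an imaginary quaternion, and set
$$f(x,u)=g(u)\,x,\qquad g(u)=\sqrt{1-|u|^2}+u.$$
The action is a rotation given in the world frame. Since $u$ commutes with $g(u)$, its body-frame description $x^{-1}ux$ is constant while $u$ is held. If $\mathcal S=\{\emptyset,[3]\}$, the state-dependent code $v=x^{-1}ux$ therefore minimises (1).

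Every state here can be reached from every other, because the values of $g$ form a symmetric neighbourhood of the identity. So reachability alone does not make a code independent of the state. For this reason we do not rely on the path-connectedness lemma of Baumgartner et al. (2026, Lemma 1).

Now add the update sets $\{1\},\{2\},\{3\}$, with all sets global, and let $\varphi$ be continuous and $3$-conserved. Since $f(\cdot,u)$ is onto, $\varphi$ does not depend on $u_1$ or $u_2$. For fixed $u_3$, it is then invariant under left multiplication by every $g(u_1,u_2,u_3)$. These elements form a surface, and proper closed subgroups of the unit quaternions have dimension at most one. So $\varphi$ depends only on $u_3$. By symmetry and Theorem 1, all three actions are identifiable. The video reveals the frame in which the agent steers.

**Damped systems.** Suppose $\|\partial_xf\|<1$ on $Z$ and (2) holds. Updating all the other inputs removes any disturbance in them, after which a disturbance in the state decays. So $f$ is $i$-correctable, and no genericity is needed. This includes $n=1$.

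**Correlated distractors.** Take one action and $n-1\ge1$ noise inputs that drive a moving background. The noise may depend on the action and may dominate the variance of the image. The update sets are $[n]$ and the set of noise indices, so (2) holds. If both are global, Theorem 2 separates the action from the distractors for an open dense set of dynamics.

## 5 Related Works

Lachapelle (2025) formalised the requirement that a latent action be a state-independent, injective function of the true action, and proved it for finite action sets. Schur (2026) treats finite action sets with stochastic transitions and several labelled demonstrators. For continuous codes, Jiang et al. (2026) prove non-identifiability under reconstruction and propose an empirical remedy. The main theorem of Liu et al. (2026) removes embodiment information from a code that already equals the raw action up to a state-independent bijection. Their appendix derives that premise from reconstruction, which cannot suffice for unrestricted decoders by the symmetry in Section 1. Zhang et al. (2025) analyse linear models, and Nikulin et al. (2025) find empirically that distractors call for supervision. Our results give conditions under which continuous actions need no labels, even with distractors.

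From Baumgartner et al. (2026) we take the ideas of carrying a representation along trajectories and intersecting local constraints. Identification from sparse changes, and intersection criteria like (2), are due to earlier work, including Locatello et al. (2020), Ahuja et al. (2022) and Lachapelle et al. (2022). Laplace-type increments as in (3) were used by Klindt et al. (2021). In these four papers, one mixing function serves all observations. Here each state has its own, and relating them is the problem to be solved. Piecewise-constant unknown inputs also appear in blind identification of linear systems (Ohlsson et al., 2013).

Our genericity arguments use classical tools. Transversality has long been used to prove generic controllability (Lobry, 1972). Hurley (1986) showed that generic diffeomorphisms of a compact $N$-manifold have no non-constant $C^N$ first integrals. Lemma 6 adapts his result to families of non-invertible maps.

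## 6 Conclusion

Continuous latent actions can be identified from unlabelled video when the agent sometimes holds them. Sparsity recovers when each action is held, and the dynamics carry its meaning between states. The only obstruction is an additional conserved quantity. For generic dynamics, one exists exactly when the graphical criterion fails.

**Limitations and future work.** We assume that a frame determines the state and that a transition determines the inputs. Theorem 4 allows small violations, but substantial partial observability is not covered. We also assume broad coverage of states and inputs. Genericity is topological, the constants in Theorem 4 are not explicit, and we do not claim that its exponent is optimal. The results concern global or near-global minimisers. We report no experiments and give no guarantee for gradient descent.

## Appendix A. Useful Definitions

We write $[n]=\{1,\dots,n\}$, and $\mathbb R^J$ for the coordinate subspace indexed by $J$. A map on a manifold with corners is $C^r$ if it has local $C^r$ extensions. An *embedding* of a compact manifold is an injective map with injective derivative. Embeddings form an open set, so $\mathcal F$ is open in the completely metrisable space $C^\infty(Z,X)$. Hence every *residual* subset of $\mathcal F$, meaning one that contains a countable intersection of open dense sets, is dense.

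In Section 2.4, a density is *non-smooth* at a point if it agrees almost everywhere with a smooth function on no neighbourhood of that point. We consider only points of the open set $v(x',(0,1)^n)$.

**Definition 1 (Update Maps).** For $S\subset[n]$, let $M_S=Z\times[0,1]^S$. For $(z,b)\in M_S$, let $R_S(z,b)=(f(z),\tilde u)$, where $\tilde u$ is $u$ with $u_S$ replaced by $b$. Put
$$\Delta_S\varphi(z,b)=\varphi(R_S(z,b))-\varphi(z),\qquad F(z)=(f(z),u).$$
Then $F(z)=R_S(z,u_S)$ for every $S$. Let $\mu_S$ be the law of $(z,u'_S)$ given $S$. If all update sets are global, a continuous $\varphi$ is $i$-conserved exactly when $\Delta_S\varphi\equiv0$ for all $S\in\mathcal S$ with $i\notin S$.

**Definition 2 (Correctability).** Let $s=(S_1,\dots,S_T)$ be a word of sets in $\mathcal S$, none containing $i$. For $b=(b_1,\dots,b_T)$, set $z_0=z$, $z_t=R_{S_t}(z_{t-1},b_t)$ and $\Gamma_s(z,b)=z_T$. Let
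$$H_z=\{(\xi,\omega)\in T_xX\times\mathbb R^n:\ \omega_i=0\}\subset\mathbb R^{D+n}.$$
We call $f$ *$i$-correctable* if for every $z$ there are $s$, $b$ and a matrix $K$ such that
$$\big|\partial_z\Gamma_s(z,b)\,\zeta+\partial_b\Gamma_s(z,b)\,K\zeta\big|<|\zeta|\qquad\text{for all nonzero }\zeta\in H_z.\tag{5}$$

## Appendix B. Formal Proofs

### B.1 Entanglement Maps

In all our results, $z$ has full support in $Z$.

**Lemma 1 (Feasible Codes).** *A $C^r$ map $v:Z\to\mathbb R^m$ is the entanglement map of a feasible model if and only if $v(x,\cdot)$ is an embedding for every $x$.*

*Proof.* Feasibility and continuity give $\hat f(x,v(x,u))=f(x,u)$ on $Z$. Since $f(x,\cdot)$ is an embedding, so is $v(x,\cdot)$.

Conversely, $\iota(z)=(x,f(z))$ and $\kappa(z)=(x,v(z))$ are $C^r$ embeddings of the compact manifold $Z$. The immersion theorem and a partition of unity extend $v\circ\iota^{-1}$ and $f\circ\kappa^{-1}$ to compactly supported $C^r$ maps on the ambient spaces. These extensions serve as $\hat e$ and $\hat f$. ∎

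### B.2 Supporting Lemmas

For a feasible $v$, a set $S\in\mathcal S$, and $J\subset[m]$ with $|J|=|S|$, define
$$C_{S,J}=\big\{(z,b)\in M_S:\ \Delta_Sv_k(z,b)=0\text{ and }\partial_{u_S}v_k(R_S(z,b))=0\text{ for all }k\notin J\big\}.$$
The matrix $\partial_{u_S}v$ has rank $|S|$. So, on $C_{S,J}$, the image of $\partial_{u_S}v(R_S(z,b))$ is exactly $\mathbb R^J$. For fixed $S$, the sets $C_{S,J}$ are therefore closed and pairwise disjoint.

**Lemma 2 (Counting Changes).** *In a feasible model, at least $|S|$ code coordinates change almost surely. The minimum in (1) is $\mathbb E|S|$. For a minimiser, $\operatorname{supp}\mu_S\subset\bigcup_JC_{S,J}$. If $S$ is global, then $M_S=C_{S,J_S}$ for a single set $J_S$, and $J_S$ is $\mu_S$-almost surely the set of changed coordinates.*

*Proof.* Fix $z$ and $k$. The gradient of $b\mapsto\Delta_Sv_k(z,b)$ is $\partial_{u_S}v_k(R_S(z,b))$. By the implicit function theorem, the set where a $C^1$ function vanishes but its gradient does not is Lebesgue null. By Assumption 2, it follows that $\mu_S$-almost surely every unchanged coordinate gives a zero row of $\partial_{u_S}v(R_S(z,b))$. This matrix has rank $|S|$, so the set $J$ of changed coordinates has $|J|\ge|S|$. If equality holds, then $(z,b)\in C_{S,J}$. Both statements are trivial for $S=\emptyset$.

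The code $v=(u,0)$ is feasible and attains $\mathbb E|S|$. Hence a minimiser has $|J|=|S|$ almost surely. The closed set $\bigcup_JC_{S,J}$ then has full $\mu_S$-measure, so it contains the support. If $S$ is global, the support is the connected set $M_S$, and only one of the finitely many disjoint closed sets $C_{S,J}$ can be nonempty. ∎

**Lemma 3 (Matching Coordinates).** *Let $L:\mathbb R^n\to\mathbb R^m$ be linear and injective. Let $\mathcal S$ cover $[n]$, and suppose $L\mathbb R^S=\mathbb R^{J_S}$ for all $S\in\mathcal S$. Then there is an injection $\sigma:[n]\to[m]$ with $\sigma(S)=J_S$ for all $S\in\mathcal S$.*

*Proof.* Injective linear maps preserve intersections and dimensions. So, for every nonempty $\mathcal T\subset\mathcal S$,
$$\Big|\bigcap_{S\in\mathcal T}S\Big|=\Big|\bigcap_{S\in\mathcal T}J_S\Big|.\tag{6}$$
Define the type of $j\in[n]$ as $\{S:j\in S\}$, and the type of $k\in[m]$ as $\{S:k\in J_S\}$. Equation (6) says that $[n]$ and $[m]$ have equally many indices whose type contains $\mathcal T$. By downward induction on $\mathcal T$, they have equally many indices of each nonempty type. Every $j\in[n]$ has nonempty type. Let $\sigma$ match the indices type by type. ∎

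**Lemma 4 (Correctability Controls State Dependence).** *For fixed $\mathcal S$ and $i$, the $i$-correctable maps form an open subset of $\mathcal F$. For each such map there is a constant $C$ such that every $C^1$ function $\varphi$ satisfies*
$$\sup_z\big\|d\varphi(z)|_{H_z}\big\|\le C\max_{S\in\mathcal S:\ i\notin S}\|\Delta_S\varphi\|_{C^1(M_S)}.\tag{7}$$
*In particular, if the right side vanishes, then $\varphi$ is a function of $u_i$.*

*Proof.* For fixed $(s,b,K)$, the operator norm on $H_z$ of the map in (5) is continuous in $(z,f)$. By compactness, there are finitely many triples $(s,b,K)$ and a number $\lambda<1$ such that at each $z$ one of these norms is at most $\lambda$. The same triples give norms below one for nearby $f$. This proves openness.

Let $G$ be the left side of (7), and $\epsilon$ the maximum on the right. At $z$, choose a triple with norm at most $\lambda$. Telescoping gives
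$$\varphi(\Gamma_s(z,b))-\varphi(z)=\sum_t\Delta_{S_t}\varphi(z_{t-1},b_t).$$
Differentiate in the direction $(\zeta,K\zeta)$, where $\zeta\in H_z$ is a unit vector. The derivative of the right side is at most $C_0\epsilon$ in absolute value, where $C_0$ depends only on $f$ and the finitely many triples. The derivative $\zeta'$ of $\Gamma_s$ has norm at most $\lambda$. It lies in $H_{\Gamma_s(z,b)}$, because $\Gamma_s$ preserves $u_i$. Thus $|d\varphi(z)\zeta|\le\lambda G+C_0\epsilon$, and so $G\le C_0\epsilon/(1-\lambda)$.

The last claim follows because each slice $\{u_i=\text{const}\}$ of $Z$ is connected. ∎

**Lemma 5 (Correctability Is Dense).** *If $n\ge2$ and $(\mathcal S,i)$ satisfies (2), then the $i$-correctable maps are dense in $\mathcal F$.*

*Proof.* Fix $j\ne i$, put $T=2N+n$, and choose distinct $c_1,\dots,c_T\in(0,1)$. For $y=(x_1,u_{-j})\in Y=X\times[0,1]^{n-1}$, let $u^{(t)}$ have $j$th coordinate $c_t$ and other coordinates $u_{-j}$. Define
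$$x_{t+1}=f(x_t,u^{(t)}),\quad A_t=\partial_xf(x_t,u^{(t)}),\quad B_t=\partial_{u_j}f(x_t,u^{(t)}),\quad \Phi_t=A_T\cdots A_t,$$
with $\Phi_{T+1}$ the identity. We first show that an arbitrarily small perturbation of $f$ achieves
$$\operatorname{im}\Phi_1\subset\operatorname{span}\{\Phi_{t+1}B_t:1\le t\le T\}\qquad\text{for every }y\in Y.\tag{8}$$

Choose smooth functions $\chi_t$ with $\chi_t(c_s)=0$ and $\chi_t'(c_s)=\mathbf 1\{s=t\}$ for all $s,t$. Let $\pi$ be the nearest-point projection onto $X$, which is smooth near the compact set $f(Z)\subset\operatorname{int}X$. For small $\theta\in(\mathbb R^D)^T$, put
$$f_\theta(x,u)=\pi\Big(f(x,u)+\sum_t\chi_t(u_j)\,\theta_t\Big).$$
Then $f_\theta\in\mathcal F$, and $f_\theta\to f$ as $\theta\to0$. The two maps agree on each hyperplane $u_j=c_t$, so all $x_t$ and $A_t$ are unchanged. The vector $B_t$ becomes $B_t+\Pi_t\theta_t$, where $\Pi_t$ is the orthogonal projection onto $T_{x_{t+1}}X$.

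Let $W$ be the set of pairs $(y,p)$, where $p$ is a covector at $x_{T+1}$ with $p\Phi_1\ne0$. It is open in a vector bundle over $Y$, and has dimension $2N+n-1=T-1$. If (8) fails for $f_\theta$, then some $(y,p)\in W$ solves the $T$ equations
$$p\,\Phi_{t+1}(B_t+\Pi_t\theta_t)=0,\qquad t=1,\dots,T.$$
Since $p\Phi_1\neq0$, every $p\Phi_{t+1}$ is nonzero. The left sides therefore define a submersion in the variable $\theta$. Over the interior of $Y$, and over each boundary stratum, the solutions $(y,p,\theta)$ form a manifold of dimension at most $TD-1$. Its projection to $\mathbb R^{TD}$ is Lebesgue null. Hence (8) holds for almost every small $\theta$.

It remains to show that (8) implies correctability. Fix $z$ and $\zeta\in H_z$. By (2), the update sets that omit $i$ cover $[n]\setminus\{i\}$. Apply each of them once, without perturbing the new values. This makes the input component of the disturbance zero.

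Next choose $S\in\mathcal S$ with $j\in S$ and $i\notin S$. Apply it $T$ times, setting $u_j$ to $c_1,\dots,c_T$ and keeping the other inputs at their current values. Perturb $c_t$ by $\beta_t$. Finally, apply $S$ once more without perturbation.

Let $\xi_1$ be the state disturbance at the time when $u_j$ takes the value $c_1$. It is linear in $\zeta$. The final input disturbance is zero, and the final state disturbance is $\Phi_1\xi_1+\sum_t\Phi_{t+1}B_t\beta_t$. By (8), we can choose $\beta$ linearly in $\zeta$ to make this zero. Then the left side of (5) vanishes. ∎

**Lemma 6 (No First Integrals; after Hurley, 1986).** *There is a residual set $\mathcal F^\circ\subset\mathcal F$ such that, for $f\in\mathcal F^\circ$, every $C^N$ function $\varphi$ with $\varphi\circ F=\varphi$ is independent of $x$.*

*Proof.* Fix a countable dense subset of $C(X)$. Consider the closed balls $\mathcal B$ with centre in this subset and rational radius. For rational $u\in U$ and $L\in\mathbb N$, let $\mathcal C(u,L,\mathcal B)$ be the set of $f$ for which some $L$-Lipschitz $\psi\in\mathcal B$ satisfies $\psi\circ f(\cdot,u)=\psi$. By the Arzelà–Ascoli theorem this set is closed, so its boundary is nowhere dense. Let $\mathcal F^\circ$ be the complement of these countably many boundaries.

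Let $f\in\mathcal F^\circ$, let $u$ be rational, and put $g=f(\cdot,u)$. Suppose that a non-constant $C^N$ function $\psi$ satisfies $\psi\circ g=\psi$. Sard's theorem says that the critical values of a real $C^N$ function on an $N$-manifold form a null set. So the values of $\psi$ at its critical points in the compact set $g(X)\subset\operatorname{int}X$ form a compact null set. Choose an interval $[c,c+\ell]\subset\psi(X)$, with $\ell>0$, that avoids them.

The differential $d\psi$ is nonzero on the compact set $X_0=g(X)\cap\psi^{-1}[c,c+\ell]$. Choose a smooth vector field $V$, compactly supported in $\operatorname{int}X$, with $d\psi(V)>0$ on $X_0$. Let $V_s$ be its flow. There is $c_0>0$ such that $\psi\circ V_s\ge\psi+c_0s$ on $X_0$ for all small $s>0$. The maps $f_s=V_s\circ f$ lie in $\mathcal F$ and tend to $f$.

If $\psi(x)\in[c,c+\ell]$, then $g(x)\in X_0$, so $\psi(f_s(x,u))\ge\psi(x)+c_0s$. An orbit of $f_s(\cdot,u)$ starting at level $c$ therefore passes level $c+\ell$. Consequently, every invariant function of $f_s(\cdot,u)$ is at uniform distance at least $\ell/2$ from $\psi$.

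Take $\mathcal B\ni\psi$ of diameter less than $\ell/2$, and $L$ above the Lipschitz constant of $\psi$. Then $f\in\mathcal C(u,L,\mathcal B)$, while $f_s\notin\mathcal C(u,L,\mathcal B)$ for small $s>0$. So $f$ lies on the boundary of this set, a contradiction.

Thus $\varphi(\cdot,u)$ is constant for every rational $u$, and by continuity for every $u$. ∎

### B.3 Proof of Theorem 1

**Step 1.** Lemma 2 gives the minimum and, for a minimiser, the sets $J_S$. Fix any $z$. Since $F(z)=R_S(z,u_S)$ for every $S$, the single matrix $\partial_uv(F(z))$ maps each $\mathbb R^S$ onto $\mathbb R^{J_S}$. Lemma 3 gives $\sigma$ with $J_S=\sigma(S)$. This proves part 1.

**Step 2.** Assume that every $i$-conserved $C^r$ function depends only on $u_i$. If $i\notin S$, then $\sigma(i)\notin J_S$, so $\Delta_Sv_{\sigma(i)}\equiv0$. Hence $v_{\sigma(i)}=h(u_i)$ for some $h$.

**Step 3.** Let $k\notin\sigma([n])$. Then $k$ lies in no $J_S$, so likewise $v_k=h_k(u_i)$. Choose $S\ni i$. Since $M_S=C_{S,J_S}$, we have $h_k'(u_i)=\partial_{u_i}v_k(F(z))=0$ for all $z$. So $v_k$ is constant. As $\partial_uv$ has rank $n$, its remaining $n$ rows are linearly independent everywhere. In particular, $h'$ never vanishes.

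**Step 4.** Conversely, let $\varphi$ be an $i$-conserved $C^r$ function that is not a function of $u_i$. By compactness, there is $t>0$ with $t|\partial_{u_i}\varphi|<1$ on $Z$. Put
$$v=(u_1,\dots,u_{i-1},\ u_i+t\varphi,\ u_{i+1},\dots,u_n,\ 0,\dots,0).\tag{9}$$
Its $i$th coordinate has positive derivative in $u_i$, so each $v(x,\cdot)$ is an embedding. By Lemma 1, $v$ is feasible. Almost surely, only coordinates in $S$ change, so $v$ is a minimiser. No coordinate of $v$ identifies action $i$. ∎

### B.4 Proof of Theorem 2

Suppose (2) fails. Then some $j\ne i$ is held whenever $i$ is held, so $\varphi=u_j$ is $i$-conserved. The code (9) is a minimiser that does not identify $i$. This argument applies to every $f\in\mathcal F$, whether or not all update sets are global.

For $n\ge2$, let $\mathcal F^*$ be the set of $f$ that are $i$-correctable for each of the finitely many pairs $(\mathcal S,i)$ satisfying (2). By Lemmas 4 and 5, it is open and dense. If $f\in\mathcal F^*$ and (2) holds, Lemma 4 verifies the criterion of Theorem 1.

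For $n=1$, we have $\mathcal S=\{\emptyset,\{1\}\}$, and (2) holds. A continuous function is $1$-conserved exactly when $\varphi\circ F=\varphi$. Take $\mathcal F^*=\mathcal F^\circ$, and apply Lemma 6 and Theorem 1. ∎

### B.5 Extension to Local Update Sets: Proof of Theorem 3

Let $\mathcal F^\circ$ be as in Lemma 6, let $v$ come from a minimiser, and let $\mathcal N$ be the set of noise indices. Every update set contains $\mathcal N$. By the first hypothesis, $\mathcal N$ is the intersection of the global update sets.

**Step 1.** Let $S$ be global and $k\notin J_S$. Then $\Delta_Sv_k\equiv0$, so $v_k\circ F=v_k$. By Lemma 6, $v_k$ is independent of $x$. The identity $\Delta_Sv_k\equiv0$ now says that it is also independent of $u_S$. Thus $v_k$ is a function of $a$.

**Step 2.** Let $J_0$ be the intersection of the $J_S$ over global $S$. The argument for (6), applied at a point $F(z)$, gives $|J_0|=|\mathcal N|=n-d$. By Step 1, $w=(v_k)_{k\notin J_0}$ is a function of $a$. Since $\partial_uv$ has rank $n$, the map $w$ is an immersion, and $\partial_{u_{\mathcal N}}v$ has image $\mathbb R^{J_0}$ everywhere. If there is no noise, then $w=v$ is injective by Lemma 1.

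**Step 3.** Take any $S\in\mathcal S$, and put $A=S\setminus\mathcal N$. Each point of $\operatorname{supp}\mu_S$ lies in some $C_{S,J}$. Since $S\supset\mathcal N$, Step 2 gives $J\supset J_0$. By the proof of Lemma 2, $J$ is almost surely the set of changed coordinates. Hence the coordinates in $J_0$ change almost surely. Every other coordinate is held under some global update set.

Deleting the rows in $J_0$ shows that $\partial_{a_A}w(a')$ has image $\mathbb R^{J\setminus J_0}$ at each such point. By the second hypothesis and compactness, every $a'\in[0,1]^d$ arises from a point of $\operatorname{supp}\mu_S$. The cube is therefore covered by finitely many disjoint closed sets, on each of which this image is one fixed coordinate subspace. By connectedness, the image is a single subspace $\mathbb R^{J'_S}$ on the whole cube.

**Step 4.** Apply Lemma 3 to the derivative of $w$ and the sets $S\setminus\mathcal N$. This gives an injection $\sigma$ on the actions with $J'_S=\sigma(S\setminus\mathcal N)$. Coordinates of $w$ outside the range of $\sigma$ have all partial derivatives zero.

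Suppose (2) holds. Each action $j\ne i$ lies in some $S$ that omits $i$. Then $\sigma(i)\notin J'_S$, so $\partial_{a_j}w_{\sigma(i)}\equiv0$. Hence $w_{\sigma(i)}=h(u_i)$. Since $w$ is an immersion with only $d$ non-constant coordinates, $h'$ never vanishes. Necessity of (2) was shown in B.4. ∎

### B.6 Extension to Peaked Policies: Proof of Corollary 1

Introduce an auxiliary policy. Under it, $z$ is uniform, the update set is $[n]\setminus\{i\}$ or $[n]$ with equal probability, and new values are uniform. Both update sets are global, and (2) holds. Statement 2 of the corollary is the criterion of Theorem 1 for this policy. By Theorems 1 and 2, it holds for $f\in\mathcal F^*$.

Let $v$ be peaked. The diffeomorphism $v(x',\cdot)$ carries the non-smooth set of the density of $u'$ onto that of the next code. So, for almost every $z$ and every interior $u'$ with $u'_i=u_i$, at least one coordinate of $v$ is unchanged. Since $m=n$, the code $v$ minimises (1) for the auxiliary policy. By Theorem 1, statement 2 implies statement 1.

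If statement 2 fails, use the offending $\varphi$ to form the code (9). The increment $v_i(x',u')-v_i(x,u)$ is strictly increasing in $u'_i$, and it vanishes at $u_i'=u_i$. It therefore vanishes exactly there. The other coordinates are the true ones. So this code is peaked on the same set as the true code, and it does not identify $u_i$. ∎

### B.7 Proof of Theorem 4

Write $\eta=\sqrt\delta$. The constant $C$ may change from line to line.

**Step 1.** The integrand in (4) is $(C/\eta)$-Lipschitz in the frames, uniformly over $\mathcal M$. So replacing $Q$ by $P$ changes the loss by at most $C\delta/\eta=C\eta$. The true code has loss at most $\mathbb E|S|$ under $P$. Hence any model as in the theorem satisfies
$$\mathcal L_{P,\eta}\le\mathbb E|S|+C\gamma.\tag{10}$$

**Step 2.** Suppose the theorem is false. Then there are instances with $\gamma_\nu\le1/\nu$ that violate the conclusion for the constants $C=\nu$ and $c=1/\nu$. By the Arzelà–Ascoli theorem, a subsequence of the models converges in $C^1$ on compact sets. Write $v^\nu\to v^*$ for the entanglement maps.

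By (10), the mean reconstruction error is $O(\eta_\nu)$, so the limit is feasible. Wherever $\Delta_Sv^*_k\ne0$, we have $\rho_{\eta_\nu}(\Delta_Sv^\nu_k)\to1$. Fatou's lemma and (10) show that the limit is a $C^1$ minimiser of (1).

By Theorem 1 with $r=1$ and Lemma 4, there is an injection $\sigma$ with $J_S=\sigma(S)$ and $v^*_{\sigma(i)}=h(u_i)$, where $h'$ is nowhere zero. Thus $|\partial_{u_i}v^\nu_{\sigma(i)}|\ge c_*>0$ for large $\nu$. From now on, constants may depend on $v^*$ but not on $\nu$.

**Step 3.** Let $k\in\sigma(S)$. The gradient of $\Delta_Sv^*_k$ in $b$ is nowhere zero on $M_S$, because the image of $\partial_{u_S}v^*\circ R_S$ is $\mathbb R^{\sigma(S)}$. Cover $M_S$ by finitely many products of a subset of $Z$ with a box, so that on each product one partial derivative in $b$ is bounded away from zero. For large $\nu$, the same holds for $v^\nu$.

Integrating first in that direction, and using the upper bound on the density, gives $\mu_S(|\Delta_Sv_k^\nu|\le\eta_\nu)\le C\eta_\nu$. So the coordinates in $\sigma(S)$ contribute at least $\mathbb E|S|-C\eta_\nu$ to (10). It follows that
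$$\mathbb E_{\mu_S}\,\rho_{\eta_\nu}(\Delta_Sv^\nu_k)\le C\gamma_\nu\qquad\text{for all }S\in\mathcal S,\ k\notin\sigma(S).$$
For $|t|\le2\Lambda$ and $\eta\le1$, we have $|t|\le\max(1,2\Lambda)\,\rho_\eta(t)$. With the lower bound on the density, this gives
$$\|\Delta_Sv^\nu_{\sigma(i)}\|_{L^1(M_S)}\le C\gamma_\nu\qquad\text{whenever }i\notin S.$$

**Step 4.** Let $p=N+2n\ge\dim M_S$. For $\psi\in C^r(M_S)$ and all sufficiently small $t>0$, we have the standard interpolation inequality
$$\|\psi\|_{C^1}\le C\big(t^{-1-p}\|\psi\|_{L^1}+t^{r-1}\|\psi\|_{C^r}\big).$$
To see this, take a coordinate cube of side $t$ with a vertex at the given point. Replace $\psi$ on it by its Taylor polynomial of degree $r-1$, with error at most $Ct^r\|\psi\|_{C^r}$. Then rescale to the unit cube and use equivalence of norms on polynomials.

The $C^r$ norms of $\Delta_Sv^\nu_{\sigma(i)}$ are bounded uniformly in $\nu$. Taking $t=\gamma_\nu^{1/(r+p)}$ gives
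$$\|\Delta_Sv^\nu_{\sigma(i)}\|_{C^1}\le C\gamma_\nu^{(r-1)/(r+p)}\qquad\text{whenever }i\notin S.$$
By (7), the derivatives of $v^\nu_{\sigma(i)}$ in $x$ and in $u_j$, $j\ne i$, obey the same bound. Together with Step 2, this gives the conclusion of the theorem along the subsequence, with constants independent of $\nu$. That contradicts the choice of the instances. ∎
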